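Claude

*Autonomous unpublished manuscript*

UDC 519.854

# Estimating the Number of Iterations of Gomory's All-Integer Algorithm Is PSPACE-Hard in Fixed Dimension, for Every Row Rule

**Abstract.** We consider Gomory's dual all-integer algorithm, with his choice of the divisor $\lambda$ and any rule for selecting the source row. We show that it can execute an arbitrary register machine on tableaux in which only one row is ever negative. Let $q$ be the largest coefficient in absolute value. For solvable problems of one fixed (large) size, written in binary, it is PSPACE-hard to tell whether the number of iterations is at most $2^{(\log q)^\varepsilon}$ or of order $q$. For problems of fixed size without integer solutions, it is undecidable whether the algorithm stops, and the runs that do stop have no computable bound.

**1.** The running time of a cutting-plane algorithm is notoriously hard to foresee from the data. For Gomory's all-integer algorithm ⁽¹⁾, Finkelstein showed that the run may be infinite when there is no integer solution ⁽²⁾, and exponentially long when there is one ⁽³⁾. Both results hold for every row rule. Later estimates for cutting-plane methods are surveyed in ⁽⁴⁾; for recent lower bounds on the fractional method in fixed dimension, see ⁽⁵⁾.

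Here we ask whether the number of iterations on a *given* problem can be estimated at all, even very roughly. For solvable problems no efficient estimate exists unless $\mathrm P=\mathrm{PSPACE}$ (Theorem 2). For unsolvable problems, even the finite runs have no computable bound (Theorem 1). Both statements hold in fixed dimension, where integer programming itself is polynomial ⁽⁶⁾.

The closest results known to us are the PSPACE-completeness theorems for the simplex path ⁽⁷,⁸⁾. They concern particular pivot rules and need growing dimension.

Two devices are taken from ⁽²,³⁾: a set of columns that reproduces itself under the iterations, and an extra column that makes the problem solvable. The new device is to store counters in the objective row and to use Gomory's formula for $\lambda$ as a test for zero.

**2.** A problem $T$ is given by an integer tableau

$$x_i=x_{i0}+\sum_{j=1}^r x_{ij}(-t_j),\qquad i=0,1,\dots,n. \tag{1}$$

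We maximize $x_0$ subject to $x_1,\dots,x_n$ being nonnegative integers. A feasible integer point is called a *plan*. Initially the nonbasic variables $t_j$ are among $x_1,\dots,x_n$, so each has a trivial row. The columns are $R_0,\dots,R_r$, and $R_1,\dots,R_r$ are lexicographically positive.

If $x_{i0}\ge0$ for all $i\ge1$, the current point is optimal. Otherwise a *row rule* selects some $k\ge1$ with $x_{k0}<0$. Put $e_j=-x_{kj}$ and $J=\{j\ge1\mid e_j>0\}$. If $J$ is empty, the algorithm stops and reports that there is no plan.

If $J$ is not empty, the pivot column $R_l$ is the lexicographically smallest column with index in $J$. For the other $j\in J$, let $z_j$ be the supremum of the integers $z$ for which $R_j-zR_l$ is lexicographically positive. Put

$$\lambda=\max\bigl(\{e_l\}\cup\{e_j/z_j\mid j\in J,\ j\ne l\}\bigr). \tag{2}$$

The slack of the cut $\sum_{j\ge1}\lceil e_j/\lambda\rceil t_j\ge\lceil e_0/\lambda\rceil$ replaces $t_l$. The column $R_l$ is kept, and

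$$R_j\leftarrow R_j-\lceil e_j/\lambda\rceil R_l\qquad(j\ne l,\text{ including }j=0). \tag{3}$$

This is one iteration. The cuts are valid, so $x_{00}$ is always an upper bound for the objective on all plans. Following ⁽³⁾, we call this algorithm, with any row rule, a $G_3$-algorithm. We keep the name of a column when its variable is replaced by a slack.

**3.** Let $I(T)$ be the number of iterations, and let $q(T)$ be the largest absolute value in the initial tableau. Call $T$ *forced* if, whenever a row has to be selected, exactly one row is eligible and all objective coefficients $x_{0j}$, $j\ge1$, are positive. On a forced problem all $G_3$-algorithms perform the same iterations. Logarithms are to base 2.

**4. Theorem 1.** *There is a family of forced problems $T(x)$, $x=0,1,\dots$, without plans, of one fixed size and differing only in one objective coefficient, for which it is undecidable whether $I(T(x))$ is finite.*

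*Moreover, for every computable function $f$ there is another family of this form on which the algorithm always stops and $I(T(x))>f(q(T(x)))$ for all large $x$.*

**Theorem 2 (main).** *There are a constant $K$ and a family of solvable forced problems, of one fixed size and differing only in two objective coefficients, with the following properties. All the problems have the same optimal plan. For every $\varepsilon>0$, with coefficients written in binary, it is PSPACE-hard to distinguish the cases*

$$I(T)\le 2^{(\log q(T))^{\varepsilon}}\qquad\text{and}\qquad I(T)\ge q(T)/K. \tag{4}$$

*Hence, unless $\mathrm P=\mathrm{PSPACE}$, there are no polynomial-time computable function $E$ and constant $a\geq1$ such that $I(T)\le E(T)\le 2^{(\log 2I(T))^a}$ throughout the family.*

**5.** The proofs rest on a problem that executes a program of the following kind. There are counters $c_1,\dots,c_d$, of which $c_1$ is called the *flag*. There are $p\ge2$ instructions, and the $k$-th has the form

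$$\text{if } c_{i_k}=0 \text{ then } c\leftarrow c+\Delta_k,\qquad \Delta_k\in\{-1,0,1\}^d,\quad \Delta_{k,i_k}\ge0. \tag{5}$$

The instructions are executed in cyclic order, and one pass is a *round*. Similar "zero triggers" are used in the Waterfall Model ⁽⁹⁾.

The run from an initial vector $c^0$ is *admissible* if the counters stay nonnegative, the flag is initially zero, and one of the following holds.

- The flag is zero at the start of every round. We then put $h=\infty$.
- The flag is zero at the start of rounds $1,\dots,h$ and at least 2 at the start of round $h+1$. No counter decreases in round $h+1$.

A register machine ⁽¹⁰⁾ has one halting state. Every other state $s$ does one of two things:

- it increases a register and goes to $s'$;
- it goes to $s'$ if a register is zero, and otherwise decreases that register and goes to $s''$.

By inserting increments of a spare register, we may assume that $s,s',s''$ are distinct and that the initial state is not the halting one. The input $x$ is placed in the first register.

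**Lemma 1.** *For every register machine there is a program (5), together with initial vectors $c^0(x)$, all of whose runs are admissible. One component of $c^0(x)$ is $x+1$ and the others are constant. If the machine never halts on $x$, then $h=\infty$. If it halts after $t$ steps, then $t/p\le h\le t$.*

*Proof.* Give each state $s$ a counter $\sigma_s$, equal to 0 for the current state and 1 for the others. Give each register a counter $A$, equal to its content plus one. An increment becomes the instruction

- if $\sigma_s=0$, add 1 to $\sigma_s$ and $A$, and subtract 1 from $\sigma_{s'}$.

A test becomes two consecutive instructions:

- if $\sigma_s=0$, add 1 to $\sigma_s$, and subtract 1 from $A$ and $\sigma_{s''}$;
- if $A=0$, add 1 to $A$ and $\sigma_{s''}$, and subtract 1 from $\sigma_{s'}$.

The second acts exactly when the first has just been applied to an empty register.

End the list with two copies of "if $\sigma_{\rm halt}=0$, add 1 to the flag". Until the machine halts, each round performs between 1 and $p$ of its steps. The round in which it halts ends with the flag equal to 2, and afterwards only the flag changes. ∎

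**6.** Fix a program and an initial vector $c^0$ with an admissible run. Put

$$b=2p+2,\quad m=b(b+1),\quad N=b+m,\quad K=mp+2,\quad C=Kb+m.$$

The nonbasic variables are $u,v_1,\dots,v_m,w_1,\dots,w_d$, and $v_0$ means $v_m$. Divide $1,\dots,m$ into consecutive blocks $B_1,\dots,B_b$ of length $b+1$, and let $B_0$ mean $B_b$.

Apart from the objective and the trivial rows there are $N$ rows. We list them as

$$U_1,\ V_i\ (i\in B_1),\quad U_2,\ V_i\ (i\in B_2),\quad\dots,\quad U_b,\ V_i\ (i\in B_b). \tag{6}$$

Block 1 will test the flag, and block $2k+1$ will execute instruction $k$. The even blocks prepare for the next test.

Each row $\rho$ has a linear form $L_\rho(u,v)$ with exactly one positive coefficient $\lambda_\rho$. The variable with that coefficient is the *own variable* of the row.

| row $\rho$ | $L_\rho$ | own variable | $\lambda_\rho$ |
|---|---|---|---|
| $U_1$ | $u-bv_m$ | $u$ | $1$ |
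| $U_\beta,\ \beta\ge2$ | $(b+1)u-b\sum_{i\in B_{\beta-1}}v_i$ | $u$ | $b+1$ |
| $V_i$ | $6bv_i-5bv_{i-1}-u$ | $v_i$ | $6b$ |

All these forms vanish at $\nu=(b,1,\dots,1)$.

Start at $P_0=0$ and go through (6) cyclically, at each step increasing the own variable by 1. Let $P_\tau$ be the point after $\tau$ steps, so that $P_{\tau+N}=P_\tau+\nu$. Let $\tau(\rho)$ be the number of rows that precede $\rho$ in (6).

**Problem $T$.**

$$x_0=-Ku-\sum_{i=1}^m v_i-\sum_{j=1}^d(2K+1+Cc_j^0)\,w_j\ \to\ \max, \tag{7}$$

$$y_\rho=L_\rho(u,v)-L_\rho(P_{\tau(\rho)})-1+\sum_{j=1}^d\gamma_{\rho j}w_j\quad\text{for every }\rho, \tag{8}$$

where all $y_\rho,u,v_i,w_j$ are nonnegative integers.

For $\rho=U_\beta$, put $\gamma_{\rho j}=\lambda_\rho\xi_{\beta j}$, where

- $\xi_{11}=2b+2$, and $\xi_{1j}=0$ for $j\neq1$;
- for $\beta=2k+1$ with $1\le k\le p$, $\xi_{\beta j}=4$ if $j=i_k$, and $\xi_{\beta j}=2\Delta_{kj}$ otherwise;
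- $\xi_{\beta j}=0$ for even $\beta$.

For $\rho=V_i$, put $\gamma_{\rho j}=-3b$, with two exceptions. If $i$ is the first index of a block $\beta=2k+1$ with $k\geq1$, put

$$\gamma_{\rho j}=-6b-\xi_{\beta j}/2\ \text{ when }\Delta_{kj}=1,\qquad \gamma_{\rho j}=2\ \text{ when }\Delta_{kj}=-1.$$

The initial vector $c^0$ enters only the objective row.

**7.** We follow the run on $T$ in several stages.

**Lemma 2.** *At the point $(u,v)=P_\tau$, $w=0$, the row with $\tau(\rho)\equiv\tau\pmod N$ equals $-1$. All other constraint rows are nonnegative.*

*Proof.* Consider the $N$ successive increments of $L_\rho(P_\tau)$, starting at $\tau=\tau(\rho)$. Their sum is zero. By the table, the first is positive, the last is negative, and every positive increment precedes every negative one. So all proper partial sums are positive integers. The claim follows from (8) and periodicity. ∎

Fix the source row and a column $l$ with $e_l>0$ and $x_{0l}>0$. Call another column $j\ge1$ *quiet* if

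$$e_j\le0\qquad\text{or}\qquad x_{0j}-\lceil e_j/e_l\rceil x_{0l}>0.$$

**Lemma 3.** *A quiet column is not preferred to $l$ as pivot column. If $l$ is the pivot column, a quiet column contributes at most $e_l$ to (2).*

*Proof.* If $e_j\le0$, then $j\notin J$. Otherwise $x_{0j}>x_{0l}$ and $z_j\ge\lceil e_j/e_l\rceil$. ∎

Let $R_u,R_{v_i},R_{w_j}$ denote the *initial* columns. The current column of $w_j$ will always have the form

$$R_{w_j}+(g_0-bc_j^0)R_u+\sum_{i=1}^m(g_i-c_j^0)R_{v_i}. \tag{9}$$

The integer vector $g=(g_0,\dots,g_m)$ depends on $j$, and initially $g=c_j^0\nu$. Since $L_\rho(\nu)=0$, the objective coefficient of this column and its number $e$ in row $\rho$ are

$$x_{0j}=2K+1+Kg_0+\sum_{i=1}^m g_i,\qquad e_j=\gamma_{\rho j}+L_\rho(g). \tag{10}$$

A pivot on $R_u$ subtracts $\lceil e_j/\lambda\rceil$ from $g_0$. A pivot on $R_{v_i}$ subtracts it from $g_i$.

Let $c_j$ be the value of counter $j$ at the corresponding moment of the program. We shall maintain two conditions for every $j$ at the start of each block $\beta$.

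**(A)** $g_0\ge-2$, and $g_0=bc_j$ if $\beta$ is odd.

**(B)** For $i\geq1$, $g_i$ is the value that the counter had when the block containing $i$ was last completed. If that block has not yet been completed, $g_i=c_j^0$.

Condition (B) implies that $g_i=c_j$ for $i\in B_{\beta-1}$. It also implies that $0\le g_i\le c_j+p$ for all $i\ge1$.

Call the tableau *ready for $\rho$* if

- $\rho$ is the only negative row, and its value is $-1$;
- the column of its own variable is the initial one;
- the other columns among $u,v_1,\dots,v_m$ have $e\le0$ in row $\rho$.

Call block 1 *triggered* if the flag is zero. For $k\geq1$, call block $2k+1$ *triggered* if $c_{i_k}=0$. Even blocks are never triggered.

**Lemma 4.** *Suppose (A) and (B) hold and the tableau is ready for $\rho=U_\beta$. If $\beta=1$, suppose also that the flag is not 1. Then the pivot column is that of $u$. After the iteration $g_0=bc_j-\eta_j\ge-2$, where*

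| case | $\lambda$ | $\eta_j$ |
|---|---|---|
| not triggered | $\lambda_\rho$ | $\xi_{\beta j}$ |
| triggered, $\beta>1$ | $2\lambda_\rho$ | $\xi_{\beta j}/2$ |
| triggered, $\beta=1$ | $b+1$ | $\xi_{1j}/(b+1)$ |

*Proof.* By (B) and (10),

$$e_j=\lambda_\rho(\xi_{\beta j}+g_0-bc_j).$$

With $\lambda=\lambda_\rho$, the new value of $g_0$ would be $bc_j-\xi_{\beta j}$. By (10), the column of $w_j$ is therefore quiet whenever $bc_j-\xi_{\beta j}\ge-2$. This inequality holds in each of the following cases:

- $\xi_{\beta j}\le2$;
- $\xi_{\beta j}=4$ and $c_j\ge1$;
- $\xi_{\beta j}=2b+2$ and $c_j\ge2$.

So in a block that is not triggered all columns are quiet, and Lemma 3 gives the first line of the table.

In a triggered block, only the column of the tested counter can fail to be quiet. For that column $c_j=0$ and $g_0=0$. Hence

$$2K<x_{0j}\le 2K+1+mp<3K.$$

The column of $u$ has objective coefficient $K$. It is therefore the pivot column, and $z_j=2$. Now (2) gives $\lambda=\lambda_\rho\xi_{\beta j}/2$, which is $2\lambda_\rho$ for $\beta>1$ and $b+1$ for $\beta=1$.

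Since $\beta$ is odd, (A) gives $e_j=\lambda_\rho\xi_{\beta j}$ for every $j$. The remaining two lines follow, and in both of them $\eta_j\le2$. ∎

Thus a zero in one counter changes $\lambda$, and the change is recorded in the other columns. The next lemma shows how they use it.

**Lemma 5.** *After the iteration of Lemma 4, take the rows $V_i$, $i\in B_\beta$, in order. As long as the tableau is ready for each of them, the pivot column is that of $v_i$, $\lambda=6b$, and $g_i$ becomes $c_j'$. Here $c'=c+\Delta_k$ in a triggered block $2k+1$ with $k\ge1$, and $c'=c$ in every other case.*

*Proof.* First compute with $\lambda=6b$. By (10) and $g_0=bc_j-\eta_j$, the new value of $g_i$ is

$$g_{i-1}+\left\lfloor\frac{b(c_j-g_{i-1})-\eta_j-\gamma_{\rho j}}{6b}\right\rfloor. \tag{11}$$

For $i=1$, the term $g_{i-1}$ here means $g_m$. At the first index of the block, $g_{i-1}=c_j$. There are three cases.

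*The exception with $\Delta_{kj}=1$.* Here $\xi_{\beta j}$ is 2 or 4. The numerator in (11) is $6b$ if the block is triggered, and $6b-\xi_{\beta j}/2$ if not. The result is $c_j+1$ or $c_j$ respectively.

*The exception with $\Delta_{kj}=-1$.* Here $\xi_{\beta j}=-2$. The numerator is $-1$ if the block is triggered, and $0$ if not. The result is $c_j-1$ or $c_j$ respectively.

*All other entries.* Here $\gamma_{\rho j}=-3b$. In block 1 we have $g_{i-1}=c_j$ and $0\le\eta_j\le2b+2$. In the other blocks $|c_j-g_{i-1}|\le1$ and $|\eta_j|\le4$. Since $b\ge6$, in both cases

$$|b(c_j-g_{i-1})-\eta_j|<3b.$$

So (11) equals $g_{i-1}$.

By induction along the block, the computed value is always $c'_j$, and this is nonnegative by admissibility. Since also $g_0\ge-2$, the resulting objective coefficient (10) is at least 1. All columns are therefore quiet, and Lemma 3 justifies the pivot column and the value of $\lambda$ that we used. ∎

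**Lemma 6.** *The problem $T$ is forced and has no plan. If $h=\infty$, the run is infinite. Otherwise $I(T)=(h+1)N-1$.*

*Proof.* We show by induction that the source rows follow (6) cyclically, and that after $\tau$ iterations the constant column represents the point $(P_\tau,0)$.

Suppose the tableau is ready for the next row. Then $e_0=1$ and $\lambda\ge1$, so (3) moves the current point one unit along the own variable. Lemma 2 then gives the next source row.

Lemmas 4 and 5 preserve (9), (A) and (B). For (A), note that an even block sets $g_0=bc_j$ and changes no counter. By (10), the objective coefficients of the $w_j$ stay positive. It remains to follow the columns of $u,v_1,\dots,v_m$.

*Rounds $1,\dots,h$.* Each of these columns, other than the pivot column, has $-\lambda<e\le0$ in the source row. For $U_1$ this holds because the flag is zero, so that $\lambda=b+1$. For the other rows it follows from the table in §6 and $\lambda\ge\lambda_\rho$. By (3), none of these columns changes. If $h=\infty$, the run therefore never ends.

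*Round $h+1$.* The flag is now at least 2, so $\lambda=1$ in row $U_1$. The column of $v_m$ has $e=-b$ there and becomes $R_{v_m}+bR_u$. We claim that just before row $V_i$ it equals

$$R_{v_m}+bR_u+R_{v_1}+\dots+R_{v_{i-1}}. \tag{12}$$

For $i<m$, the column (12) has $e=-5b-b=-6b$ in row $V_i$, so it gains $R_{v_i}$. In a row $U_\beta$ with $\beta\ge2$ it has $e=(b+1)b-b(b+1)=0$, so it does not change. This proves (12).

The columns of $u,v_1,\dots,v_{m-1}$ remain unchanged as before. Hence the tableau is ready for every row of this round except the last one, $V_m$.

In row $V_m$, the column (12) has $e=6b-5b-b=0$. The columns of $u,v_1,\dots,v_{m-1}$ have $e\le0$. Let $c_j$ and $c_j'$ be the values of counter $j$ at the start and at the end of this round. Then $g_m=c_j$, $g_{m-1}=c_j'$ and $g_0=bc_j'$. By admissibility,

$$e_j=-3b+6b(c_j-c_j')<0.$$

So $J$ is empty, and the algorithm stops after $(h+1)N-1$ iterations.

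In this case it has shown that there is no plan. If instead the run is infinite, then $x_{00}\to-\infty$, and again there is no plan. ∎

**8.** To make the problem solvable we adjoin a column, as in ⁽³⁾. Fix an integer $S\ge1$ and introduce a nonnegative integer variable $w_0$. Add $-(CS+1)w_0$ to the objective. In each row (8), give $w_0$ the coefficient opposite to the constant term. Call the resulting problem $T_S$.

**Lemma 7.** *The problem $T_S$ is forced. The point with $w_0=1$ and all other variables zero is an optimal plan, and*

$$I(T_S)=\min\{(h+1)N,\ SN+1\}. \tag{13}$$

*Proof.* Initially the column of $w_0$ equals $R_0+D$. Here $D$ has $CS+1$ in the objective row, $-1$ in the trivial row of $w_0$, and zeros elsewhere.

In the source row, both this column and $R_0$ have $e=1$. A pivot on any other column thus changes them equally, and their difference remains $D$. In particular, the objective coefficient of $w_0$ is $CS+1+x_{00}$.

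Each complete round decreases $x_{00}$ by $C$. Hence the column of $w_0$ is quiet during the first $S$ rounds, and the iterations are those of Lemma 6.

If $h+1\le S$, the run reaches row $V_m$ in round $h+1$. There $w_0$ is the only column in $J$, and it is the pivot column of iteration $(h+1)N$.

If $h\ge S$, then at the start of round $S+1$ the objective coefficient of $w_0$ is 1. The other columns in $J$ have objective coefficients at least $K$. So $w_0$ is the pivot column of iteration $SN+1$.

In both cases this pivot turns the constant column into $-D$. That is the stated point. It is feasible, so the algorithm stops and the point is optimal. ∎

**9.** *Proof of Theorem 1.* Apply Lemmas 1 and 6 to a register machine with an undecidable halting problem ⁽¹⁰⁾. The input $x$ occurs in a single coefficient of (7), and $I(T(x))$ is finite exactly when the machine halts.

For the second assertion, take a machine that always halts, but only after more than $\max_{y\le x^2}f(y)$ steps. If it takes $t$ steps, then

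$$I(T(x))\ge hN\ge tN/p\ge t.$$

Since $q(T(x))=O(x)$, we have $q(T(x))\le x^2$ for large $x$. ∎

*Proof of Theorem 2.* Fix a PSPACE-complete language and a Turing machine that decides it in polynomial space. Use the standard simulation by a register machine, which keeps the two halves of the tape as numbers ⁽¹⁰⁾. With tape length $s$, one Turing step costs $2^{O(s)}$ register steps.

A word of length $\ell$ is coded by a number $x\le2^{O(\ell)}$. Let the register machine loop forever on rejection. There is a constant $\kappa$ such that, for large $\ell$, it halts on accepted words within $2^{\ell^\kappa}$ steps.

The machine is fixed, so $N$, $K$, $C$ and the size of the tableau are constants. The problems $T_S$ for the various $x$ and $S$ differ only in two objective coefficients. By Lemma 7 they are forced and have the same optimal plan.

Given $\varepsilon$, choose an integer $\alpha\ge2$ with $\alpha\varepsilon\ge\kappa+1$, and put $S=2^{\ell^\alpha}$. The tableau can be written down in polynomial time. For large $\ell$ its largest entry is $q=CS+1$. The finitely many remaining words are handled directly.

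If the word is accepted, Lemma 1 and (13) give

$$I(T_S)\le N\bigl(2^{\ell^\kappa}+1\bigr)\le2^{\ell^{\kappa+1}}\le2^{(\log q)^\varepsilon}.$$

If it is rejected, then $h=\infty$. Since $C\le KN$,

$$I(T_S)=SN+1\ge q/K.$$

This proves the hardness of (4).

Finally, suppose that an estimate $E$ with constant $a$ exists, and take $\varepsilon=1/(2a)$. For large $q$, we have $E<q/K$ in the first case of (4) and $E\ge q/K$ in the second. So $E$ would decide the language in polynomial time. ∎

**10.** On solvable problems the algorithm is finite if the first negative row is always selected ⁽¹⁾. The same construction shows what happens when that order is reversed.

**Theorem 3.** *Consider any $G_3$-algorithm that selects row $x_1$ only when no other row is eligible, for example the one that takes the last negative row. It is undecidable whether this algorithm stops, even on solvable problems of one fixed size.*

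*Proof.* Take the undecidable family $T(x)$ of Theorem 1. Turn its objective (7) into the constraint row $x_1$. Adjoin $w_0$ to the rows (8) as in §8, with coefficient zero in $x_1$, and maximize $x_0=-w_0$. The point with $w_0=1$ and all other variables zero is a plan, and $x_0\le0$, so the problem is solvable.

The old columns have zero in row $x_0$, and they are compared by row $x_1$ exactly as before. The column of $w_0$ exceeds every multiple of them lexicographically. It therefore affects neither their selection nor $\lambda$.

By Lemma 2 some row (8) is always negative, so $x_1$ is never selected. The run is thus that of Lemma 6. If that run reaches its last row, one pivot on $w_0$ gives the stated plan, as in Lemma 7. Otherwise the run is infinite. ∎

**11.** The proofs of Theorems 1 and 2 compare columns by the objective row alone. These theorems therefore also hold for every ordering of the constraint rows.

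The results have three limits. They depend on the choice (2) of $\lambda$, and they say nothing about variants that enlarge it. The fixed dimension is large, of order $p^2$, and we have not tried to reduce it. They also do not determine the largest number of iterations on solvable problems for the best row rule, which is the quantity bounded from below in ⁽³⁾.
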